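\documentclass{elsarticle}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\rationals}{\mathbb{Q}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\field}{\mathbb{F}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\seq}[1]{\langle#1\rangle}

\begin{document}

\begin{frontmatter}
\title{Universality and $\ER$-Completeness of the Spectra\\ of Ergodic Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Which monic polynomials of degree $k$ are characteristic polynomials of ergodic Markov Chains with $k$ states? For arbitrary nonnegative matrices, this is the Nonnegative Inverse Eigenvalue Problem, which dates from 1949. We prove that both problems are universal: for all large $k$, any given compact semialgebraic set is affinely equivalent to an affine section of the set of realisable polynomials. The construction also classifies the decision problems, with the input given as a polynomial with rational coefficients and possibly non-real roots. (a) If the matrix may have real entries, both problems are complete for the existential theory of the reals. The previous lower bound was NP-hardness, obtained with reducible matrices. (b) If the entries must be rational, both are equivalent to Hilbert's Tenth Problem over $\rationals$. The same two classifications hold for deciding whether a rational Linear Recurrence Sequence of order $k$ is, up to a positive factor and an additive constant, a sequence of $n$-step transition probabilities of an ergodic Markov Chain of order $k+1$.
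\end{abstract}

\end{frontmatter}

\section{Introduction}
A Markov Chain is a Linear Dynamical System whose matrix is stochastic, and it is natural to ask how strong a restriction this is. The question can be phrased in terms of Linear Recurrence Sequences (LRS). A rational LRS $\seq{u_n}_{n=0}^\infty$ of order $k$ is given by rational initial terms $u_0, \dots, u_{k-1}$ and a relation $u_{n+k} = a_{k-1}u_{n+k-1} + \dots + a_0u_n$ with rational coefficients and $a_0 \ne 0$. Improving on Akshay, Antonopoulos, Ouaknine and Worrell \cite{aaow}, Vahanwala \cite{vahanwala} showed that any such LRS with nonzero initial terms can be turned into an \emph{ergodic} Markov Chain $\mathbf{M}$ of order $k+1$ in which
\begin{equation}
\label{damped}
m_{ij}^{(n)} = r + \eta u_n/\rho^n \qquad \text{for all } n \ge 1.
\end{equation}
Here $m_{ij}^{(n)}$ is an entry of $\mathbf{M}^n$, and $r, \eta, \rho$ are positive constants. The eigenvalues of $\mathbf{M}$ are $1$ and the characteristic roots of the LRS divided by $\rho$. Consequently, ergodicity is of no help in deciding the signs of $m_{ij}^{(n)} - r$.

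The damping factor $\rho$ in \eqref{damped} is chosen large enough to make the entries of $\mathbf{M}$ positive. Whatever is special about the spectra of ergodic Markov Chains must therefore show up in how small $\rho$ can be. As $\rho$ can be absorbed into the LRS, we may simply ask whether $\rho = 1$ is possible.

\begin{definition}[Markov Realisation Problems]
\label{problems}
Let $\field$ be $\reals$ or $\rationals$. The following are the Markov Realisation Problems over $\field$.
\begin{enumerate}
\item Nonnegative Spectrum: Given a monic $\chi \in \rationals[X]$, is it the characteristic polynomial of a matrix with nonnegative entries in $\field$?
\item Ergodic Spectrum: Given a monic $\chi \in \rationals[X]$, is it the characteristic polynomial of an ergodic Markov Chain with entries in $\field$?
\item Undamped Realisation: Given a rational LRS of order $k$, are there an ergodic Markov Chain of order $k+1$ with entries in $\field$, indices $i,j$, and $r, \eta \in \field$ with $\eta > 0$, such that $m_{ij}^{(n)} = r + \eta u_n$ for all $n \ge 1$?
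\end{enumerate}
A polynomial is given by the list of all its coefficients, written in binary.
\end{definition}

Over $\reals$, the first of these is the Nonnegative Inverse Eigenvalue Problem; see \cite{survey} for a survey. Kolmogorov's question about individual eigenvalues was answered for stochastic matrices by Karpelevich \cite{karpelevich}. The question about whole spectra goes back to Sule\u{\i}manova \cite{suleimanova} and has proved much harder. Explicit solutions have been found for order $3$ \cite{loewy} and order $4$ \cite{meehan,torremayo}, and the search for them in higher orders has produced many conditions that are either necessary or sufficient. Boyle and Handelman \cite{boyle} characterised the spectra of primitive matrices up to appending an unspecified number of zeros, i.e.\ without control of the order. When the order is fixed, the Tarski-Seidenberg Theorem shows that the realisable polynomials form a semialgebraic set, but does not reveal how intricate this set is.

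The best lower bound of which we are aware is due to Borobia and Canogar \cite{borobia}, who proved NP-hardness, already for real spectra, by a reduction from the Partition Problem. This leaves two questions unanswered.
\begin{enumerate}
\item The spectra in that reduction have a repeated largest eigenvalue, so the matrices that realise them are reducible. How hard is the problem for ergodic Markov Chains?
\item The difficulty in that reduction is a discrete choice. NP-hardness is compatible with a solution by a list of simple cases, each having a short certificate and an explicit realising matrix. Can one hope for such a solution?
\end{enumerate}

We answer both by showing that the spectra of ergodic Markov Chains encode arbitrary systems of polynomial equations in bounded real variables.

\begin{theorem}[Universality]
\label{universality}
Let $K \subset \reals^m$ be a compact semialgebraic set. For every sufficiently large $k$, there is an injective affine map $\mathbf{y} \mapsto \chi_{\mathbf{y}}$ from $\reals^m$ to the monic real polynomials of degree $k$ for which the following are equivalent:
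\begin{enumerate}
\item $\mathbf{y} \in K$.
\item $\chi_{\mathbf{y}}$ is the characteristic polynomial of a nonnegative matrix.
\item $\chi_{\mathbf{y}}$ is the characteristic polynomial of an ergodic Markov Chain.
\end{enumerate}
\end{theorem}

The characteristic polynomials of stochastic matrices of a given order themselves form a compact semialgebraic set. Theorem \ref{universality} thus identifies exactly which sets arise as their affine sections.

\begin{theorem}[Completeness]
\label{completeness}
Over $\reals$, each of the three Markov Realisation Problems is $\ER$-complete. Over $\rationals$, each is many-one equivalent to Hilbert's Tenth Problem over $\rationals$.
\end{theorem}

In particular, realisability has no certificates checkable in polynomial time unless $\mathrm{NP} = \ER$. The following two obstacles to an explicit solution need no complexity assumption.

\begin{corollary}
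\label{obstacles}
The following hold both for nonnegative matrices and for ergodic Markov Chains.
\begin{enumerate}
\item For every real algebraic number $\theta$, there is a monic $\chi \in \rationals[X]$ that is realisable with entries in a field $\field \subseteq \reals$ if and only if $\theta \in \field$.
\item There is an $\varepsilon > 0$ such that, for all large $k$, any Boolean combination of polynomial inequalities in the coefficients that defines the realisable polynomials of degree $k$ contains an inequality of degree at least $2^{k^\varepsilon}$.
\end{enumerate}
\end{corollary}

These results are in the tradition of Mn\"ev's universality theorem \cite{mnev}. For nonnegative matrix factorisation, the need for irrational entries was shown in \cite{chistikov}, and universality by Shitov \cite{shitov}. The closest precedent for the third problem is Liu's recent theorem \cite{liu} that it is $\ER$-complete to decide whether a transfer matrix has a nonnegative realisation within an order bound given in unary. The inputs to these factorisation and realisation problems are matrices. Our input is a single polynomial or sequence, from which the entire structure of the unknown matrix has to be deduced.

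\section{Preliminaries}
For a polynomial $f(t)$, we write $f[n]$ for the coefficient of $t^n$. We say that $f$ is \emph{supported} on a set $E$ if $f[n] = 0$ for $n \notin E$, and write $f \preceq g$ if $f[n] \le g[n]$ for all $n$. All fields are subfields of $\reals$.

\subsection{Markov Chains and Cycles}
As in \cite{vahanwala}, a Markov Chain of order $k$ is a nonnegative $k \times k$ matrix $\mathbf{M}$ whose columns sum to $1$, so that $m_{ij}$ is the probability of moving from $j$ to $i$. The graph of a nonnegative matrix $\mathbf{A}$ has an edge of weight $a_{ij}$ from $j$ to $i$ whenever $a_{ij} > 0$. A \emph{cycle} is a closed path without repeated vertices, taken up to rotation. Its length $|C|$ is the number of its edges, and its weight $w(C) > 0$ is the product of their weights. Cycles are \emph{disjoint} if they share no vertex.

A Markov Chain is \emph{ergodic} if its graph is strongly connected and the lengths of its cycles have greatest common divisor $1$. By Wielandt's bound \cite{wielandt}, this holds if and only if all entries of $\mathbf{M}^{(k-1)^2+1}$ are positive.

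We work with the reversal $\det(\mathbf{I} - t\mathbf{A}) = t^k\chi(1/t)$ of the characteristic polynomial $\chi$ of $\mathbf{A}$. Decomposing the permutations in the determinant into cycles gives the following formula. Its use in the Nonnegative Inverse Eigenvalue Problem was developed in \cite{torremayo}.

\begin{theorem}[Standard]
\label{expansion}
For a nonnegative square matrix $\mathbf{A}$,
$$
\det(\mathbf{I} - t\mathbf{A}) = \sum_{\mathcal{D}} \prod_{C \in \mathcal{D}} \left(-w(C)\,t^{|C|}\right),
$$
where $\mathcal{D}$ ranges over the sets of pairwise disjoint cycles, including the empty set.
\end{theorem}

\subsection{Polynomial Systems}
The class $\ER$ consists of the problems that reduce in polynomial time to deciding an existential sentence over the ordered field of reals. It contains NP and is contained in PSPACE \cite{canny}. Hilbert's Tenth Problem over $\rationals$ asks whether a given multivariate integer polynomial has a rational zero.

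A \emph{box system} $\Phi$ has variables $z_1, \dots, z_N$ ranging over $[-1,1]$, where $N \ge 1$, and finitely many equations of the forms
$$
\textstyle\sum_l \lambda_l z_l = \gamma \qquad\text{and}\qquad z_\alpha z_\beta = z_\omega,
$$
with real $\lambda_l$ and $\gamma$. The first $m \ge 0$ variables are declared \emph{visible}. If $\field$ contains the coefficients of $\Phi$, we let $\Phi(\field) \subseteq \field^m$ be the projection to the visible variables of the set of solutions in $(\field \cap [-1,1])^N$. When $m = 0$, this set only records whether there is a solution.

Any finite system of polynomial equations in variables from $[-1,1]$ can be written as a box system. Indeed, monomials also take values in $[-1,1]$, so we can build them one factor at a time in new variables, after which the equations are linear. For rational quadratic equations this takes polynomial time.

\begin{lemma}
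\label{box}
Box systems have the following properties.
\begin{enumerate}
\item Every compact semialgebraic $K \subseteq [-1,1]^m$ is of the form $\Phi(\reals)$.
\item Solvability of rational box systems over $\reals$ is $\ER$-hard.
\item Hilbert's Tenth Problem over $\rationals$ many-one reduces to solvability of rational box systems over $\rationals$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By the Finiteness Theorem \cite[\S2.7]{bcr}, the closed semialgebraic set $K$ can be written as $\bigcup_i \bigcap_j \{P_{ij} \ge 0\}$ with finitely many polynomials $P_{ij}$. Scale these so that $|P_{ij}| \le 1$ on $[-1,1]^m$, and use the equation $\prod_i \sum_j (P_{ij}(\mathbf{y}) - s_{ij}^2)^2 = 0$, in which only $\mathbf{y}$ is visible.

(2) It is $\ER$-complete to decide whether a system of equations of the forms $x = 1$, $x + x' = x''$ and $xx' = 1$ has a solution with all variables in $[1/2, 2]$ \cite{artgallery}. Replace each variable by $(5+3z)/4$ with $z \in [-1,1]$.

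(3) We adapt the classical passage to homogeneous equations \cite[Chapter 7]{matiyasevich}. Given $P(\mathbf{z})$, let $\widetilde{P}(z_0, \mathbf{z})$ be its homogenisation, and take the equations $\widetilde{P}(z_0,\mathbf{z}) = 0$ and $z_0^2 + 2s^2 = 1$. A rational solution has $z_0 \ne 0$, so $\mathbf{z}/z_0$ is a zero of $P$. Conversely, the rational points of the ellipse are dense in it, so $z_0$ can be chosen small enough to scale any rational zero of $P$ into the box.
\end{proof}

\section{The Reduction}
All our results will follow from the next theorem, which this section proves.

\begin{theorem}
\label{reduction}
For every box system $\Phi$ with $m$ visible variables, there is a number $k_0$, polynomially bounded in the number of variables and equations, with the following property. For each $k \ge k_0$, there is an injective affine map $\mathbf{y} \mapsto \chi_{\mathbf{y}}$ from $\reals^m$ to the monic polynomials of degree $k$ such that, for every field $\field$ containing the coefficients of $\Phi$ and every $\mathbf{y} \in \field^m$, the following are equivalent:
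\begin{enumerate}
\item $\mathbf{y} \in \Phi(\field)$.
\item $\chi_{\mathbf{y}}$ is the characteristic polynomial of a nonnegative matrix over $\field$.
\item $\chi_{\mathbf{y}}$ is the characteristic polynomial of an ergodic Markov Chain over $\field$.
\end{enumerate}
If $\Phi$ is rational, then $k_0$ is computable in polynomial time, and the map is rational and computable in time polynomial in $k$ and the size of $\Phi$.
\end{theorem}

We shall prescribe a characteristic polynomial with a long gap after its leading term. The gap makes all cycles longer than $k/3$, so no three are disjoint. Certain further coefficients attain the bound in Mantel's Theorem on triangle-free graphs. This forces the short cycles into two families, within each of which any two cycles meet. The polynomial fixes the total weight of the cycles of each short length, but not how this weight is divided between the families. These divisions are our unknowns, and the remaining coefficients impose quadratic inequalities on them.

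The data we need are as follows.

\begin{definition}
A \emph{frame} of order $k$ consists of a set $E$ of integers, with largest element $e_0$, and a real polynomial $c(t)$, such that:
\begin{enumerate}
\item[(F1)] $k/3 < e < k/2$ for all $e \in E$, and $E$ contains two consecutive integers.
\item[(F2)] For each $e \in E$, the number $e_0 + e$ is a sum of two elements of $E$ in only one way, up to order.
\item[(F3)] $c$ is supported on $E + E$, and $c[e_0 + e] = 0$ for all $e \in E$.
\end{enumerate}
Put $g(t) = \sum_{e \in E} t^e$. A \emph{witness} for the frame is a polynomial $x(t)$ with
$$
-g \preceq x \preceq g, \qquad x[e_0] = 0, \qquad x^2 \preceq c.
$$
\end{definition}

With a frame we associate the polynomial
\begin{equation}
\label{poly}
p = 1 - 2\delta g + \delta^2(g^2 - c) - \kappa t^k,
\end{equation}
where $\delta = 1/(4|E|)$ and $\kappa = \frac12 + \delta^2\left(g(1)^2 - c(1)\right)$. The choice of $\kappa$ gives $p(1) = 0$. By (F1) and (F3), the four summands in \eqref{poly} are supported on the disjoint sets $\{0\}$, $(k/3, k/2)$, $(2k/3, k)$ and $\{k\}$.

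We first relate realisations of $p$ to witnesses, and then construct frames whose witnesses are the solutions of a given box system.

\subsection{From Matrices to Witnesses}

\begin{lemma}
\label{sound}
If $\det(\mathbf{I} - t\mathbf{A}) = p$ for a nonnegative matrix $\mathbf{A} \in \field^{k \times k}$, then the frame has a witness with coefficients in $\field$.
\end{lemma}
\begin{proof}
As $p \ne 1$, the graph of $\mathbf{A}$ has a cycle. If $\ell$ is the least length of a cycle, Theorem \ref{expansion} gives $p[\ell] < 0$, whence $\ell > k/3$. There are only $k$ vertices, so
\begin{equation}
\label{nothree}
\text{no three cycles are pairwise disjoint.}
\end{equation}
Two disjoint cycles have total length greater than $2k/3$. Hence, for $n \le 2k/3$, the total weight of the cycles of length $n$ is $-p[n]$, which is $2\delta$ if $n \in E$ and $0$ otherwise. Call a cycle \emph{short} if its length is in $E$. Each of two disjoint cycles has length less than $2k/3$, and is therefore short.

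Let $\Pi(n)$ be the sum of $w(C)w(C')$ over the unordered pairs of disjoint cycles with $|C| + |C'| = n$. By Theorem \ref{expansion} and \eqref{nothree}, for $n \ge 1$ the coefficient $p[n]$ is $\Pi(n)$ minus the total weight of the cycles of length $n$. Thus
\begin{equation}
\label{pairs}
\delta^2(g^2 - c)[n] \le \Pi(n) \qquad\text{for all } n \in E+E.
\end{equation}

Call the cycles of length $e_0$ \emph{anchors}. For a short cycle $C$, let $\nu(C)$ be the total weight of the anchors disjoint from $C$. We first determine how the anchors intersect, using the equality case of the weighted form of Mantel's Theorem (cf.\ \cite{motzkin}).

Choose an anchor $C^*$ for which $\nu^* = \nu(C^*)$ is largest. Let $\mathcal{A}_1$ consist of the anchors disjoint from $C^*$, and $\mathcal{A}_2$ of the other anchors. These sets have total weights $\nu^*$ and $2\delta - \nu^*$. By \eqref{nothree}, no two members of $\mathcal{A}_1$ are disjoint. By (F2), $\Pi(2e_0)$ involves only pairs of anchors, and by (F2) and (F3) we have $(g^2 - c)[2e_0] = 1$. Therefore
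$$
\delta^2 \le \Pi(2e_0) \le \sum_{C \in \mathcal{A}_2} w(C)\nu(C) \le (2\delta - \nu^*)\nu^* \le \delta^2,
$$
and equality holds throughout. Equality in the last step gives $\nu^* = \delta$, and in the third step it gives $\nu(C) = \delta$ for all $C \in \mathcal{A}_2$. The sum in the middle counts disjoint pairs within $\mathcal{A}_2$ twice, so there are no such pairs. It follows that $\mathcal{A}_1$ and $\mathcal{A}_2$ both have weight $\delta$, and that every member of one is disjoint from every member of the other.

Now let $C$ be any short cycle. By \eqref{nothree}, the anchors disjoint from $C$ all lie in $\mathcal{A}_1$ or all lie in $\mathcal{A}_2$, so $\nu(C) \le \delta$. For $e \in E \setminus \{e_0\}$, properties (F2) and (F3) together with \eqref{pairs} give
$$
2\delta^2 \le \Pi(e_0 + e) = \sum_{|C| = e} w(C)\nu(C) \le 2\delta \cdot \delta .
$$
Hence $\nu(C) = \delta$ for every short cycle. The short cycles are thus partitioned into families $\mathcal{C}_1$ and $\mathcal{C}_2$, where $\mathcal{C}_i$ consists of those disjoint from all members of $\mathcal{A}_i$. By \eqref{nothree} again, no two cycles of the same family are disjoint.

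Let $f_i = \sum_{C \in \mathcal{C}_i} w(C)t^{|C|}$. These polynomials have nonnegative coefficients in $\field$, and $f_1 + f_2 = 2\delta g$. We can therefore write $f_1 = \delta(g + x)$ and $f_2 = \delta(g - x)$ with $x \in \field[t]$ and $-g \preceq x \preceq g$. Each family contains anchors of total weight $\delta$, so $x[e_0] = 0$. Finally, a disjoint pair has one cycle in each family, so
$$
\Pi(n) \le (f_1f_2)[n] = \delta^2(g^2 - x^2)[n].
$$
Both $x^2$ and $c$ are supported on $E+E$, and comparison with \eqref{pairs} gives $x^2 \preceq c$.
\end{proof}

\subsection{From Witnesses to Markov Chains}

\begin{lemma}
\label{complete}
Suppose that $c \in \field[t]$, that $c \preceq g^2$, and that the frame has a witness $x \in \field[t]$. Then there is an ergodic Markov Chain $\mathbf{M} \in \field^{k \times k}$ with $\det(\mathbf{I} - t\mathbf{M}) = p$. Moreover, for some states $i, j$ and some positive $\eta \in \field$,
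\begin{equation}
\label{series}
\sum_{n \ge 0} m_{ij}^{(n)}t^n = \frac{\eta\, t^{\lfloor k/2 \rfloor}}{p(t)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $d_1 = \lfloor k/2 \rfloor$, $d_2 = k - d_1$, and $\eta = 1 - \delta(g(1) + x(1))$. We have $\eta \ge 1/2$ because $x \preceq g$, and $\kappa \ge 1/2$ because $c \preceq g^2$. Define
$$
\mathbf{F} =
\begin{bmatrix} f_{11} & f_{12} \\ f_{21} & f_{22} \end{bmatrix}
=
\begin{bmatrix}
\delta(g + x) & \dfrac{\delta^2(c - x^2) + \kappa t^k}{\eta\, t^{d_1}} \\[2ex]
\eta\, t^{d_1} & \delta(g - x)
\end{bmatrix}.
$$
The entries are polynomials with nonnegative coefficients and no constant term. Those in column $b$ have degree at most $d_b$, and both $f_{21}[d_1]$ and $f_{12}[d_2]$ are positive. Expanding the product gives
\begin{equation}
\label{twobytwo}
(1 - f_{11})(1 - f_{22}) - f_{12}f_{21} = p.
\end{equation}
The first column of $\mathbf{F}(1)$ sums to $1$ by the choice of $\eta$. Since $p(1) = 0$, equation \eqref{twobytwo} gives $\eta(1 - f_{22}(1)) = \eta f_{12}(1)$, so the second column also sums to $1$.

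We build a chain with two \emph{hubs}, in which $f_{ab}[n]$ is the probability that, starting from hub $b$, the next visit to a hub is to hub $a$ and takes place after $n$ steps. The $k$ states are the pairs $(b, \ell)$ with $b \in \{1,2\}$ and $0 \le \ell < d_b$, and the hubs are $(1,0)$ and $(2,0)$. Put
$$
\tau_b(\ell) = \sum_{n > \ell} \left(f_{1b}[n] + f_{2b}[n]\right).
$$
Then $\tau_b(0) = 1$, $\tau_b(d_b) = 0$, and $\tau_b(\ell) > 0$ for $\ell < d_b$. From $(b,\ell)$, the chain moves to $(a, 0)$ with probability $f_{ab}[\ell+1]/\tau_b(\ell)$, and, if $\ell + 1 < d_b$, to $(b, \ell+1)$ with probability $\tau_b(\ell+1)/\tau_b(\ell)$. This defines a Markov Chain $\mathbf{M}$ over $\field$. By telescoping, the path $(b,0), \dots, (b,n-1), (a,0)$ has weight $f_{ab}[n]$.

Every cycle visits a hub. Summing $w(C)t^{|C|}$ over the cycles that visit only the first hub, only the second, or both, we obtain $f_{11}$, $f_{22}$ and $f_{12}f_{21}$ respectively. Two cycles are disjoint precisely when one is of the first kind and the other is of the second. Theorem \ref{expansion} and \eqref{twobytwo} now give $\det(\mathbf{I} - t\mathbf{M}) = p$.

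The graph contains a cycle through all $k$ states, so it is strongly connected. As $f_{11} + f_{22} = 2\delta g$, it has a cycle of every length in $E$, and two of these lengths are consecutive. Thus $\mathbf{M}$ is ergodic. Lastly, let $j = (1,0)$ and $i = (2,0)$. Cutting paths at their visits to the hubs shows that the left side of \eqref{series} is the $(2,1)$ entry of $(\mathbf{I} - \mathbf{F})^{-1}$, which is $f_{21}/p$.
\end{proof}

\subsection{Constructing the Frame}
The coefficient $x^2[n]$ is the sum of the products $x[e]x[e']$ with $e + e' = n$. We can therefore choose the inequalities in $x^2 \preceq c$ by choosing the additive relations in $E$.

\begin{lemma}
\label{frame}
For every box system $\Phi$, there is a polynomially bounded $k_0$ such that for each $k \ge k_0$ there are a set $E$ and an injective affine map $\mathbf{y} \mapsto c_{\mathbf{y}}$ on $\reals^m$ with the following properties.
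\begin{enumerate}
\item $(E, c_{\mathbf{y}})$ is a frame of order $k$ for every $\mathbf{y}$, and $\min E > k/2 - k_0$.
\item If $\mathbf{y} \in [-1,1]^m$, then $-g^2 \preceq c_{\mathbf{y}} \preceq g^2$.
\item If $\field$ contains the coefficients of $\Phi$ and $\mathbf{y} \in \field^m$, then $c_{\mathbf{y}} \in \field[t]$, and the frame has a witness in $\field[t]$ if and only if $\mathbf{y} \in \Phi(\field)$.
\end{enumerate}
For rational $\Phi$, the construction is rational and meets the time bounds of Theorem \ref{reduction}.
\end{lemma}
\begin{proof}
We begin by passing to inequalities. Add the equations $z_l = y_l$ for $l \le m$. An equation $z_\alpha z_\beta = z_\omega$ is equivalent to the pair $z_\alpha z_\beta \le z_\omega$ and $(-z_\alpha)z_\beta \le -z_\omega$. In each of these two inequalities, replace the three terms by three fresh variables, tied to them by linear equations. Then split every linear equation into two inequalities, and divide those with a constant right side by a large enough integer. The resulting system, still in variables from $[-1,1]$, consists of:
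\begin{itemize}
\item \emph{linear inequalities} $\sum_l \lambda_{jl}z_l \le \gamma_j$, where $|\lambda_{jl}| \le 1$, and $\gamma_j$ is a constant in $[-1,1]$ or one of $\pm y_1, \dots, \pm y_m$;
\item \emph{product inequalities} $z_\alpha z_\beta - z_\omega \le 0$, each in three distinct variables that occur in no other product inequality.
\end{itemize}
It is solvable over $\field$ if and only if $\mathbf{y} \in \Phi(\field)$.

We first arrange the additive relations in a free abelian group $\integers^R$. Its basis has a vector $\mathbf{v}_l$ for each variable, a vector $\mathbf{b}_j$ for each linear inequality, and two more vectors $\mathbf{v}_+$ and $\mathbf{v}_-$. The \emph{sites} are $\mathbf{v}_+$, $\mathbf{v}_-$, all the $\mathbf{v}_l$, and the following \emph{constant sites} $\mathbf{h}$, each of which has an intended value $\lambda(\mathbf{h})$:
\begin{itemize}
\item $\mathbf{b}_j - \mathbf{v}_l$, with value $\lambda_{jl}$, for all $j$ and $l$;
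\item $\mathbf{v}_\alpha + \mathbf{v}_\beta - \mathbf{v}_\omega$, with value $-1$, for each product inequality.
\end{itemize}
The sites are distinct. The table below lists some distinct vectors, called \emph{targets}, and assigns a bound to each.
$$
\begin{array}{l|l|l}
\text{target} & \text{pairs of sites with this sum} & \text{bound} \\ \hline
\mathbf{v}_+ + \mathbf{v}_- & \{\mathbf{v}_+, \mathbf{v}_-\} & -1 \\
\mathbf{v}_\pm + \mathbf{h} \quad (\mathbf{h} \text{ a constant site}) & \{\mathbf{v}_\pm, \mathbf{h}\} & \pm\lambda(\mathbf{h}) \\
\mathbf{b}_j \quad (\text{linear inequality}) & \{\mathbf{v}_l, \mathbf{b}_j - \mathbf{v}_l\} \text{ for all } l & \gamma_j \\
\mathbf{v}_\alpha + \mathbf{v}_\beta \quad (\text{product inequality}) & \{\mathbf{v}_\alpha, \mathbf{v}_\beta\},\ \{\mathbf{v}_\omega, \mathbf{v}_\alpha + \mathbf{v}_\beta - \mathbf{v}_\omega\} & 0
\end{array}
$$
The middle column is exhaustive, even if the two sites are allowed to coincide. In the first two rows, the coordinate $\mathbf{v}_\pm$ can only come from the site $\mathbf{v}_\pm$, which determines the other summand. In the third row, one summand must be some $\mathbf{b}_j - \mathbf{v}_l$, which again determines the other. In the last row, neither summand involves $\mathbf{v}_\pm$ or any $\mathbf{b}_j$, since no site is negative in those coordinates. If one summand is a constant site $\mathbf{v}_{\alpha'} + \mathbf{v}_{\beta'} - \mathbf{v}_{\omega'}$, then its negative coordinate can only be cancelled by $\mathbf{v}_{\omega'}$, so it belongs to the same product inequality as the target. Otherwise the summands are $\mathbf{v}_\alpha$ and $\mathbf{v}_\beta$.

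Consider an assignment $\xi$ of values in $\field \cap [-1,1]$ to the sites. Call it \emph{admissible} if, for every target, the sum of $\xi(\mathbf{h})\xi(\mathbf{h}')$ over the listed pairs $\{\mathbf{h}, \mathbf{h}'\}$ is at most the bound. If $\xi$ is admissible then so is $-\xi$, so by the first row we may assume that $\xi(\mathbf{v}_\pm) = \pm1$. The second row then says that $\xi(\mathbf{h}) = \lambda(\mathbf{h})$ at each constant site. Given this, the last two rows are precisely our inequalities for $z_l = \xi(\mathbf{v}_l)$. An admissible assignment therefore exists if and only if $\mathbf{y} \in \Phi(\field)$.

Next we move the sites into $\integers$, using a homomorphism $\phi : \integers^R \to \integers$ that vanishes on no nonzero vector of $1$-norm at most $12$. Set $\phi(\mathbf{v}_+) = 13$ and $\phi(\mathbf{v}_-) = 14$, which meets this requirement on the span of these two vectors. Treat the other basis vectors one at a time, giving each the least positive value that preserves the requirement on the span so far. There are at most $(2R+1)^{12}$ vectors of norm at most $12$, and each excludes at most one value. Thus $\phi$ is computable in polynomial time, and the maximum $B$ of $|\phi|$ over the sites is polynomially bounded. Sites have norm at most $3$, so $\phi$ is injective on the set of sites, and also on the set of sums of two sites.

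Let $k_0 = 24B + 13$. For $k \ge k_0$, put
$$
e_0 = \lceil k/2 \rceil - 1, \qquad D = e_0 - 3B - 1, \qquad E = \{e_0\} \cup \{D + \phi(\mathbf{h}) : \mathbf{h} \text{ a site}\}.
$$
We have $\min E \ge k/2 - 4B - 2$, which exceeds both $k/3$ and $k/2 - k_0$. Also $D+13$ and $D+14$ lie in $E$, so (F1) holds. A sum of two elements of $E \setminus \{e_0\}$ is at most $2D + 2B$, whereas $e_0 + e \ge 2D + 2B + 1$ for all $e \in E$. This proves (F2). Define
$$
c_{\mathbf{y}}[n] =
\begin{cases}
2\gamma & \text{if } n = 2D + \phi(\mathbf{s}) \text{ for a target } \mathbf{s} \text{ with bound } \gamma, \\
0 & \text{if } n \in e_0 + E, \\
g^2[n] & \text{otherwise.}
\end{cases}
$$
Then (F3) holds. The map $\mathbf{y} \mapsto c_{\mathbf{y}}$ is affine, and it is injective because each $2y_l$ occurs as a coefficient. In the first case $g^2[n] \ge 2$, and $|\gamma| \le 1$ when $\mathbf{y} \in [-1,1]^m$, which gives the second property.

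The polynomials $x \in \field[t]$ with $-g \preceq x \preceq g$ and $x[e_0] = 0$ correspond to assignments through $\xi(\mathbf{h}) = x[D + \phi(\mathbf{h})]$. For such $x$, the inequality $x^2[n] \le c_{\mathbf{y}}[n]$ holds automatically in the second and third cases above. The inequalities of the first case say that $\xi$ is admissible. This proves the third property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reduction}]
Take the frames of Lemma \ref{frame}, let $p_{\mathbf{y}}$ be given by \eqref{poly}, and put $\chi_{\mathbf{y}}(X) = X^kp_{\mathbf{y}}(1/X)$. This polynomial is monic of degree $k$. It depends affinely on $c_{\mathbf{y}}$ and determines $c_{\mathbf{y}}$, so $\mathbf{y} \mapsto \chi_{\mathbf{y}}$ is affine and injective. If $\mathbf{y} \in \Phi(\field)$, then $c_{\mathbf{y}} \preceq g^2$ and there is a witness over $\field$, so Lemma \ref{complete} gives (3). Clearly (3) implies (2), and Lemmas \ref{sound} and \ref{frame} show that (2) implies (1).
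\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{universality}]
After scaling, we may assume that $K \subseteq [-1,1]^m$. Apply Lemma \ref{box}(1) and Theorem \ref{reduction} with $\field = \reals$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{completeness}]
We first express each problem by an existential sentence of polynomial size, with variables for the entries of the matrix and of polynomially many of its powers. By Newton's identities, prescribing a characteristic polynomial of degree $k$ amounts to prescribing the traces of the first $k$ powers. Ergodicity is expressed by Wielandt's bound. In Undamped Realisation, the sequence $m_{ij}^{(n)} - r - \eta u_n$ satisfies a monic linear recurrence of length $2k+2$, so it suffices to require that it vanish for $1 \le n \le 2k+2$.

This places the problems over $\reals$ in $\ER$. Over $\rationals$, a number is nonnegative if and only if it is a sum of four squares, and nonzero if and only if it has an inverse. Conjunctions and disjunctions of equations can be merged by taking sums of squares and products. The same sentences therefore become instances of Hilbert's Tenth Problem over $\rationals$.

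For the lower bounds, take a rational box system $\Phi$ with $m = 0$, and let $k = k_0$. Lemma \ref{box} and Theorem \ref{reduction} settle the two Spectrum problems. For Undamped Realisation, we turn the polynomial $p$ obtained from $\Phi$ into an LRS of order $k-1$.

By Lemma \ref{frame}(2), we have $0 \preceq g^2 - c \preceq 2g^2$. Hence $\kappa \ge 1/2$, the degree of $p$ is $k$, and
$$
p'(1) \le -2\delta g'(1) + 4\delta^2g(1)g'(1) - k\kappa = -\delta g'(1) - k\kappa < 0.
$$
Thus $p = (1-t)q$, where $q$ has degree $k-1$, $q(0) = 1$ and $q(1) \ne 0$. Let $d = \lfloor k/2 \rfloor$, and define $\seq{u_n}_{n=0}^\infty$ by
$$
\sum_{n \ge 0} u_nt^n = \frac{t^d}{p(t)} - \frac{1}{q(1)(1-t)} = \frac{h(t)}{q(t)}, \qquad\text{where } h(t) = \frac{t^d - q(t)/q(1)}{1-t}.
$$
Here $h$ is a polynomial of degree at most $k-2$. At a root $\zeta$ of $q$ we have $(1-\zeta)h(\zeta) = \zeta^d \ne 0$, so $h$ and $q$ are coprime. The sequence is a rational LRS of order $k-1$, and its recurrence and initial terms are computable in polynomial time.

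If $\Phi$ is solvable over $\field$, then \eqref{series} provides an ergodic Markov Chain of order $k$ over $\field$ with $m_{ij}^{(n)} = \eta/q(1) + \eta u_n$.

Conversely, let $\mathbf{M}$ be a Markov Chain of order $k$ over $\field$ with $m_{ij}^{(n)} = r + \eta u_n$ for all $n \ge 1$, where $\eta > 0$. Put $\Delta = \det(\mathbf{I} - t\mathbf{M})$. The $(i,j)$ entry of $(\mathbf{I} - t\mathbf{M})^{-1}$ differs by a constant from $r/(1-t) + \eta h/q$, and its product with $\Delta$ is a polynomial. As $q$ is coprime to both $h$ and $1-t$, it divides $\Delta$. Also $\Delta(1) = 0$, because $\mathbf{M}$ is stochastic. Hence $p$ divides $\Delta$, and comparing degrees and constant terms gives $\Delta = p$. By Theorem \ref{reduction}, $\Phi$ is solvable over $\field$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{obstacles}]
(1) Let $P$ be the minimal polynomial of $\theta$. Choose rationals $a$ and $b > 0$ such that $\theta$ is the only root of $P$ in $[a-b, a+b]$. The equation $P(a + bz) = 0$ has a solution in $\field \cap [-1,1]$ if and only if $\theta \in \field$. Write it as a box system and apply Theorem \ref{reduction}.

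(2) A box system with $N$ successive squarings defines the arc
$$
K_N = \{(y_1, y_2) : |y_1| \le 1,\ y_2 = y_1^{2^N}\}.
$$
By Theorem \ref{reduction}, there is an $\varepsilon > 0$ such that for every large $k$, some $K_N$ with $N \ge k^\varepsilon$ is the set of $\mathbf{y}$ for which $\chi_{\mathbf{y}}$ is realisable. Substitute $\chi_{\mathbf{y}}$ into a description of the realisable polynomials. This yields a description of $K_N$, and does not increase degrees.

Consider the nonzero polynomials in this description. If each had only finitely many zeros on $K_N$, their signs would all be constant near some point of $K_N$, and $K_N$ would contain a disc. So one of them has infinitely many zeros on $K_N$. It is then divisible by $y_2 - y_1^{2^N}$, and has degree at least $2^N$.
\end{proof}

\section{Discussion}
The gap in our polynomials is almost as long as any hardness proof can afford. Suppose that the $\lfloor k/2 \rfloor$ coefficients following the leading one vanish. Then no two cycles of a realising matrix are disjoint, so Theorem \ref{expansion} forces the remaining coefficients to be nonpositive, in which case the companion matrix is nonnegative. Torre-Mayo et al.\ \cite{torremayo} go one step further, and solve the problem explicitly when the first $\ell - 1$ of these coefficients vanish, $\ell \ge 2$ and $k \le 2\ell + 1$. The quadratic bound that our anchors attain already appears in their solution. On the other hand, for any fixed $0 < \varepsilon < 1/2$, taking $k \ge k_0/\varepsilon$ in Lemma \ref{frame} shows that both Spectrum problems remain $\ER$-complete when the first $\lfloor (1/2 - \varepsilon)k \rfloor$ coefficients vanish.

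The reduction also applies in continuous time. Let $\mathbf{Q}$ be a matrix with nonnegative off-diagonal entries and characteristic polynomial $\chi_{\mathbf{y}}(X+1)$, and put $\mathbf{A} = \mathbf{Q} + \mathbf{I}$. The gap gives $0 = \tr \mathbf{A}^2 \ge \sum_i a_{ii}^2$, so $\mathbf{A}$ has zero diagonal and is a nonnegative realisation of $\chi_{\mathbf{y}}$. Conversely, if $\mathbf{M}$ is ergodic, then $\mathbf{M} - \mathbf{I}$ is an irreducible rate matrix. The spectra of irreducible continuous-time Markov Chains are therefore universal in the same sense, and recognising them is $\ER$-complete.

Our method has two limitations. Since the squares of the roots of $\chi_{\mathbf{y}}$ sum to zero and $1$ is a root, some roots are not real. We thus obtain no new lower bound for real spectra, or for symmetric matrices and reversible chains. Further, the chains of \cite{vahanwala} have strictly positive entries and an arbitrary positive stationary distribution, whereas ours necessarily have many zero entries, and we do not prescribe their stationary distribution. We leave open whether $\ER$-hardness persists for real spectra, for strictly positive chains, and for doubly stochastic chains.

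\end{document}
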